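\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,cite}
\newtheorem{problem}{Problem}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\mc}{\mathcal}
\newcommand{\E}{\mathbb E}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Est}{\operatorname{Est}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\stp}{\mathsf{stop}}
\newcommand{\head}[1]{\smallskip\noindent$\blacksquare$~\textbf{#1}}

\begin{document}
\title{\bf Pessimism without Knowing What Changed:\\ Tracking Sparse Model Changes with No Occupancy Assumption}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider discounted reinforcement learning (RL) from passively collected data when at most $q$ state--action pairs change between consecutive deployments of $H$ observations. Maity, Modak and Toso showed that old data help in this setting if \emph{every} policy spreads its occupancy thinly. We remove that assumption. One polynomial-time learner competes with every policy, at every time, at a rate set by the largest occupancy $p$ of that policy alone. Up to logarithmic and horizon factors, its long-run average gap is $\sqrt{qp/(vH)}$, where $v$ is the smallest sampling probability. This rate is minimax optimal, and so is our horizon factor $(1-\gamma)^{-3/2}$ once $vH\ge(1-\gamma)^{-8}$. We also show that the standard single-policy theory of offline RL does not carry over. Penalizing each reward according to its own data can be no better than discarding the past, and a bounded single-policy concentrability coefficient does not control the loss in a given deployment. Our learner instead charges congestion prices on the pairs that its own simulated trajectories use.
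\end{abstract}

\section{Introduction}

A controller that reuses old data is exposed to changes that it has not yet detected. The damage depends on where its traffic goes. If a fleet of robots uses a thousand corridors, one newly blocked corridor costs little. If the whole fleet is sent through one shortcut, a single change can ruin the plan.

Maity, Modak and Toso~\cite{mmt} study a discounted Markov decision process (MDP) with $d$ state--action pairs, a few of which change between deployments. They bound the average policy loss under the assumption that no policy puts occupancy more than $\kappa/d$ on any pair. Their bound improves on restarting only when $\kappa\ll d$, so it requires that the MDP contain no shortcut at all. One absorbing failure state that can be entered from everywhere already forces $\kappa\ge\gamma d$, even if no good policy goes there.

In a fixed MDP, such all-policy assumptions are removed by pessimism: each estimate is lowered by the width of its confidence interval. Here that width is unknown, because it depends on when the pair last changed, and a small recent change leaves no visible trace. This leads to our question: \emph{Can a learner profit from sparse changes when only the policy it competes with is spread out?}

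\smallskip
\noindent\textbf{Related Work.} The closest work is~\cite{mmt}, whose observation model and loss we adopt. For stationary data, single-policy guarantees follow from pointwise penalties~\cite{jin,rashid,li}, from pessimism over a global confidence set~\cite{xie,uehara}, or from constraints on density ratios~\cite{zhan,ozdaglar}. The last approach is the nearest to ours in spirit. All three assume that the data come from the MDP being solved. Corruption-robust offline RL~\cite{zhang} tolerates a small fraction of bad tuples, whereas here almost all the data at a pair may be stale. Tran et al.~\cite{tran} observe that pointwise bonuses are too conservative in sparse linear MDPs with hidden support. Change-point methods~\cite{fryz} select one recent data segment for the whole MDP. Robust MDPs with a budget of deviations~\cite{mannor,wu} concern planning with a given uncertainty set.

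We use several known ideas. History selection by nested intervals goes back to~\cite{lepski,gn} and also underlies~\cite{mmt}. Exponential congestion prices come from routing~\cite{aap,gk}. Reference values and monotone value iteration come from~\cite{sidford}. The total-variance bound and the self-loop instance of Theorem~\ref{thm:lower} follow~\cite{azar}. Union bounds over short transcripts are standard in adaptive data analysis~\cite{dwork}. This paper adds two things.

\smallskip
\noindent$\bullet$ \textbf{Tracking with no occupancy assumption.} We give a learner whose expected gap to any policy depends on the peak occupancy of that policy only (Theorem~\ref{thm:main}). It needs no bound on this quantity, and changed transition rows may be arbitrary. For fixed $\gamma$, it improves the bound of~\cite{mmt} by a factor $\sqrt{|\mc S|}$, up to logarithms, even under their assumptions.

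\smallskip
\noindent$\bullet$ \textbf{Three lower bounds.} The rate would not improve if all policies were spread out (Theorem~\ref{thm:lower}). Pointwise reward penalties can miss it by a factor of nearly $\sqrt d$ (Theorem~\ref{thm:index}). Peak occupancy cannot be replaced by the usual concentrability coefficient (Theorem~\ref{thm:conc}).

\section{Background and Problem Formulation}

Let $\mc S,\mc A$ be finite, and put $\mc X:=\mc S\times\mc A$, $d:=|\mc X|$ and $\Gamma:=1/(1-\gamma)$ for $\gamma\in(0,1)$. Rewards are rescaled to $[0,1]$. We write $x=(s,a)$ for a pair and $\ip{\cdot}{\cdot}$ for the inner product on $\mathbb R^{\mc X}$. The symbol $\lesssim$ hides absolute constants.

\head{Deployments and Observations.} Deployment $k=0,1,\ldots$ has kernel $P_k$, mean reward $R_k$ and observation times $h=0,\ldots,H-1$. The boundaries between deployments are known.

\begin{assumption}\textbf{(Sparse Changes)}\label{ass:sparse}
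For a known $q$, at each boundary at most $q$ pairs change their mean reward or transition row.
\end{assumption}

In~\cite{mmt}, a known fraction $\epsilon$ of the reward entries and of the transition entries may change. By Lemma~1 there, this implies Assumption~\ref{ass:sparse} with $q\le(\epsilon+\vartheta)d\le3\vartheta d$, where $\vartheta:=\min\{1,|\mc S|\epsilon/2\}$.

\begin{assumption}\textbf{(Observations)}\label{ass:data}
The sequence of MDPs is fixed in advance, and the observations $(x,r,s')$ are independent. At time $(k,h)$, $x\sim\nu_k$, where $\min_x\nu_k(x)\ge v>0$ for a known $v$. Given $x$, the reward $r$ has mean $R_k(x)$ and $s'\sim P_k(\cdot\mid x)$.
\end{assumption}

\head{Values and Peak Occupancy.} Fix a known initial distribution $\rho$. For a stationary policy $\pi$, let $J_k(\pi)$ be its expected discounted return from $\rho$ in deployment $k$. Its occupancy and \emph{peak occupancy} are
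\[
d_k^\pi(x):=(1-\gamma)\sum_{t\ge0}\gamma^t\,\mathbb P_{\rho,P_k,\pi}(x_t=x),\qquad p_k(\pi):=\max_xd_k^\pi(x)\in[1/d,1].
\]
Before observation $(k,h)$, the learner outputs a stationary policy $\pi_{k,h}$, possibly at random. Its expected average loss is
\[
\mc R_{K,H}:=\frac1{KH}\sum_{k<K}\sum_{h<H}\E\big[\max_\pi J_k(\pi)-J_k(\pi_{k,h})\big].
\]
Assumption~3 of~\cite{mmt} states that $p_k(\pi)\le\kappa/d$ for all $k$ and $\pi$. We do not impose it.

\smallskip
\noindent\fbox{\begin{minipage}{0.97\linewidth}
\begin{problem}
Under Assumptions~\ref{ass:sparse} and~\ref{ass:data} alone, find one learner for which $J_k(\pi)-\E J_k(\pi_{k,h})$ is bounded in terms of $p_k(\pi)$, for every $\pi$, $k$ and $h$. Determine the best possible rate.
\end{problem}
\end{minipage}}

\section{Our Proposed Algorithm}

The learner cannot tell which estimates are stale, but it knows that few are. It therefore relies heavily on a pair only when the gain covers the risk. For each dyadic $m\le d$, it builds $m$ policies whose mixture puts roughly $1/m$ of its mass, or less, on any pair. It then selects $m$ by a lower confidence bound on the value of the whole mixture.

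Fix a history cap $B\ge1$ and a time $(k,h)$, and let $k_B:=\min\{k,B\}$. Define
\begin{gather}
T:=2d(B+1)H\Gamma,\qquad L:=\lceil10\log T\rceil,\qquad\tau:=\lceil\Gamma L\rceil,\qquad\eta:=e^{-L},\notag\\
\phi_{k,h}(p):=\frac1{v(k_BH+h+1)}+\frac{\min\{1,qp\}}{v(h+1)},\qquad\phi_m:=\phi_{k,h}(1/m).\label{eq:phi}
\end{gather}
Note that $\gamma^\tau\le\eta\le T^{-10}$ and $\phi_m\ge1/T$.

\head{Splitting the Data.} For each pair, list its observations from the current and the last $k_B$ deployments, newest first. Deal them in turn to piles $1,2,3,4$, keeping their order. Deal pile~2 in the same way into layers $1,\ldots,2\tau$. From pile~4 keep only the current deployment, and deal it into layers $0,\ldots,\tau$. Let $n$ be the smallest size of a pile-4 layer over all pairs.

\head{Adaptive History Estimates.} Take numbers $y_1,\ldots,y_N$, newest first, with prefix means $\bar y_j$ and radii $w_j$. Start from $0$ and project successively onto $[\bar y_j-w_j,\bar y_j+w_j]$ for $j=N,N-1,\ldots,1$. Call the result $\Est(y;w)$. It lies in the convex hull of $0$ and the data.

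\head{Reference Value and Stop Action.} Put
\[
\zeta:=2\Gamma^2\sqrt{L/n}\in(0,\infty],\qquad\beta:=\min\{\Gamma,8\Gamma\zeta\}.
\]
If $\beta<\Gamma$, let $V_0$ be the optimal value function of the empirical MDP of layer~0 of pile~4. If $\beta=\Gamma$, let $V_0:=0$. We add an artificial action $\stp$, which ends the process at $s$ with payoff $V_0(s)-\beta$. Values are measured relative to $V_0$, using the centered reward estimate
\[
\hat g(s,a):=\Est\big(r;\sqrt{L/j}\big)+\gamma\Est\big(V_0(s');w\big)-V_0(s)\ \le\ \Gamma.
\]
Both terms use pile~1 of $(s,a)$. Here $w_1=\Gamma$ and $w_j=\sqrt{2S_j^2L/j}+3\Gamma L/(j-1)$ for $j\ge2$, where $S_j^2$ is the sample variance of the first $j$ values.

\head{Planning against Prices.} Fix $m$ and let $\theta:=\min\{1,\sqrt{\phi_m}\}$. For $f:\mc S\to[-\beta,\beta]$, define
\begin{equation}\label{eq:Phat}
\hat P_x^\ell f:=\Est\big(f(s');\beta/(\theta j)\big)\quad\text{on layer $\ell$ of pile 2 of $x$.}
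\end{equation}
These radii decay as $1/j$ rather than $1/\sqrt j$. This limits the cost of false alarms on short histories when $f$ is chosen adaptively.

Given prices $b:\mc X\to[0,\infty)$, the routine $\textsc{Plan}(b)$ starts from $Y^0\equiv-\beta$ and the policy $\sigma\equiv\stp$. For $\ell=1,\ldots,\tau$ it computes
\begin{equation}\label{eq:plan}
Y^\ell(s):=\max\Big\{Y^{\ell-1}(s),\ \min\big\{\beta,\ \max_{a\in\mc A}[\hat g(s,a)-b(s,a)+\gamma\hat P^\ell_{s,a}Y^{\ell-1}]\big\}\Big\}.
\end{equation}
Whenever $Y^\ell(s)>Y^{\ell-1}(s)$, it resets $\sigma(s)$ to a maximizing action. It then evaluates the final $\sigma$ without prices. Let $F^0\equiv-\beta$. For $\ell=1,\ldots,\tau$, let $F^\ell(s):=-\beta$ where $\sigma$ stops, and elsewhere let
\begin{equation}\label{eq:eval}
F^\ell(s):=\text{the projection onto $[-\beta,\beta]$ of }\ \hat g(x)+\gamma\hat P_x^{\tau+\ell}F^{\ell-1},\qquad x=(s,\sigma(s)).
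\end{equation}
The routine returns $(\sigma,Y^\tau,F^\tau)$.

\head{Rollouts.} A rollout of $\sigma$ starts at $s_0\sim\rho$ and lasts at most $\tau$ steps. It ends if $\sigma(s_t)=\stp$. Otherwise it visits $x_t=(s_t,\sigma(s_t))$, takes $s_{t+1}$ from the newest unused observation in pile~3 of $x_t$, and continues with probability $\gamma$. If that pile is exhausted, $s_{t+1}$ is a fixed state.

\head{Removing the Stop Action.} If $\beta<\Gamma$, the routine $\textsc{Clean}(\sigma)$ makes $\tau$ improvement steps. Step $\ell$ computes the action values $\hat Q$ of the current $\sigma$ in the empirical MDP of layer $\ell$ of pile~4. It switches to an action maximizing $\hat Q(s,\cdot)$ over $\mc A$ wherever this maximum exceeds $\hat Q(s,\sigma(s))+2\zeta$. Finally, for either value of $\beta$, the routine replaces any remaining $\stp$ by a fixed action.

\begin{algorithm}[h]
\caption{Tracking by Congestion Pricing, at time $(k,h)$}\label{alg}
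\begin{algorithmic}[1]
\State Split the data and compute $\beta$, $V_0$ and $\hat g$.
\For{each power of two $m\le d$}
\State Set $b_1\equiv\eta$ and mark all of pile 3 as unused.
\For{$i=1,\ldots,m$}
\State $(\sigma_i,Y_i,F_i)\gets\textsc{Plan}(b_i)$.
\State Make one rollout of $\sigma_i$, and let $c_i(x)$ be its number of visits to $x$.
\State $b_{i+1}(x)\gets b_i(x)\,(1+c_i(x)/\tau)$ for all $x$.
\EndFor
\State $\hat J_m\gets\frac1m\sum_i\rho^\top F_i$ and $E_m\gets C_0L^6(\Gamma^{3/2}+\Gamma^2\beta)\sqrt{\phi_m}$.
\EndFor
\State Let $\hat m$ maximize $\hat J_m-E_m$. Draw $\sigma$ uniformly from the $\hat m$ policies of that run.
\State Output $\pi_{k,h}:=\textsc{Clean}(\sigma)$.
\end{algorithmic}
\end{algorithm}

The absolute constant $C_0\ge3$ is fixed in Lemma~\ref{lem:weighted}. Algorithm~\ref{alg} stores at most $(B+1)H$ observations and runs in time polynomial in $d$, $B$, $H$ and $\Gamma$.

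\section{Main Results}

Our upper bounds contain the factor
\[
\omega(t):=1+\min\big\{\Gamma^{3/2},\ \Gamma^4/\sqrt{vt}\big\},
\]
which is at most $2$ once $vt\ge\Gamma^8$.

\begin{theorem}\textbf{(Competing with every policy)}\label{thm:main}
Under Assumptions~\ref{ass:sparse} and~\ref{ass:data}, for every time $(k,h)$ and every stationary policy $\pi$, Algorithm~\ref{alg} satisfies
\[
J_k(\pi)-\E J_k(\pi_{k,h})\lesssim L^8\,\Gamma^{3/2}\,\omega(h+1)\sqrt{\phi_{k,h}(p_k(\pi))}.
\]
\end{theorem}

\begin{corollary}\textbf{(Average policy loss)}\label{cor:avg}
Let $\pi_k^*$ be any optimal policy of deployment $k$. For every $K\ge1$,
\[
\mc R_{K,H}\lesssim L^9\,\Gamma^{3/2}\,\omega(H)\sqrt{\frac1{vH}\Big(\frac1K+\frac1B+\frac1K\sum_{k<K}\min\{1,q\,p_k(\pi_k^*)\}\Big)}.
\]
\end{corollary}

\noindent\textbf{Discussion of Theorem~\ref{thm:main}.} The quantity $qp_k(\pi)$ bounds the share of the occupancy of $\pi$ that one boundary can affect. No other policy enters the bound, and $\pi$ need not be optimal. To compare with~\cite{mmt}, take their change model and $B=\lceil1/\epsilon\rceil$, and suppose that in each deployment \emph{some} optimal policy has peak occupancy at most $\kappa/d$. Since $L$ does not depend on $K$,
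\[
\limsup_{K\to\infty}\mc R_{K,H}=\widetilde{\mc O}\Big(\Gamma^{3/2}\omega(H)\sqrt{\min\{1,\kappa\vartheta\}/(vH)}\Big).
\]
Their Theorem~2 gives $\widetilde{\mc O}(\Gamma^2\sqrt{|\mc S|\kappa\vartheta/(vH)})$ and needs the occupancy bound for \emph{all} policies. For short deployments our horizon factor can reach $\Gamma^3$, which is worse than theirs. Our learner also uses $\rho$, randomizes, and keeps observations instead of summaries.

\begin{theorem}\textbf{(Minimax lower bound)}\label{thm:lower}
Let $\gamma\ge1/2$, $1\le q\le m$, $|\mc S|\ge2m$ and $|\mc A|\ge2$. Let sampling be uniform, so $v=1/d$, and suppose $vH\min\{K,\lceil m/q\rceil\}\ge\Gamma$. For every learner there is an instance satisfying Assumptions~\ref{ass:sparse} and~\ref{ass:data}, with $p_k(\pi)\le1/m$ for all $k$ and $\pi$, on which
\[
\mc R_{K,H}\gtrsim\Gamma^{3/2}\sqrt{\frac{1/K+q/m}{vH}}.
\]
\end{theorem}

\noindent\textbf{Discussion of Theorem~\ref{thm:lower}.} With $B\ge m/q$, Corollary~\ref{cor:avg} is tight up to $\omega(H)$ and logarithms. Up to these factors, one spread-out optimal policy is therefore as useful as the all-policy assumption. Each change in the instance alters two transition entries, so the lower bound also holds in the exact model of~\cite{mmt}, with $\kappa\vartheta=q/m$.

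The last two results explain why we depart from standard pessimism. An \emph{index rule} is given the true kernel $P_k$. It replaces the reward of each pair by a function of the times and rewards of that pair's observations. The function is the same for all pairs, but may depend on $(k,h)$ and on all problem parameters. The rule acts optimally at every state of the resulting MDP, breaking ties in a fixed order. Examples are the reward estimator of~\cite{mmt} and sliding-window means, with or without a confidence penalty.

\begin{theorem}\textbf{(Pointwise pessimism fails)}\label{thm:index}
Let $\gamma\ge1/2$, let $d\ge20$ be a multiple of $10$, and let sampling be uniform with $vH\ge1$. For every index rule and every $K$, there is an instance with $q=6$ in which every deployment has an optimal policy of peak occupancy at most $10/d$, and yet $\mc R_{K,H}\gtrsim\Gamma/\sqrt{vH}$.
\end{theorem}

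\begin{theorem}\textbf{(Concentrability is not enough)}\label{thm:conc}
For every $H$ there are $\mc S,\mc A,\rho$ and a sampling distribution $\nu$, with $d=O(H^5)$, for which the following holds. For every learner and every $k\ge8H^2$, there is an instance with $q=3$ in which every deployment has an optimal policy with occupancy at most $4\nu$, and yet
\[
\frac1H\sum_{h<H}\E\big[\max_\pi J_k(\pi)-J_k(\pi_{k,h})\big]\ge\gamma\Gamma/8.
\]
\end{theorem}

\noindent\textbf{Discussion of Theorems~\ref{thm:index} and~\ref{thm:conc}.} Fix $\gamma$. The rate $1/\sqrt{vH}$ in Theorem~\ref{thm:index} is that of restarting in each deployment. On the same instances, Algorithm~\ref{alg} achieves $\widetilde{\mc O}(1/\sqrt{dvH})$ when $B,K\ge d$. Theorem~\ref{thm:conc} shows that the ratio $p_k(\pi)/v$ in Theorem~\ref{thm:main} cannot be replaced by $\max_xd_k^\pi(x)/\nu(x)$. With $k=B=d$, the resulting bound would average to $\widetilde{\mc O}(H^{-1/2})$ over the deployment, while the loss stays constant.

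\section{Proof of Main Results}

Lemmas~\ref{lem:est}--\ref{lem:stop} treat the estimator, the amount of usable data and the stop action. Lemmas~\ref{lem:price} and~\ref{lem:tele} show that prices spread the rollouts, and that errors matter only where rollouts go. Lemmas~\ref{lem:err} and~\ref{lem:weighted} bound these errors, and Lemma~\ref{lem:run} converts them into a policy guarantee.

Fix $(k,h)$ and drop the index $k$. Write $P_xf$ and $\Var_x(f)$ for the mean and variance of $f$ under $P(\cdot\mid x)$, and $V^*$ for the optimal value function. For $f\ge0$ on $\mc X$, let $[f]_m$ be the average of its $m$ largest values. This functional is monotone and subadditive. An event is \emph{likely} if it fails with probability $O(T^3e^{-L})$. Statements about the run with parameter $m$ hold for all runs at once, by a union bound over at most $L$ values of $m$.

\subsection{Fresh Data and the Reference Value}

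\begin{lemma}\textbf{(Nested projections)}\label{lem:est}
Let $n'\ge1$ and $\alpha\ge0$. If $|\bar y_j-\mu|\le w_j+\alpha$ for all $j\le n'$, then $|\Est(y;w)-\mu|\le2w_{n'}+\alpha$.
\end{lemma}
\begin{proof}
The bound holds just after the projection with index $n'$. Each later interval contains a point within $\alpha$ of $\mu$, and the new iterate lies between that point and the old iterate.
\end{proof}

Call an observation of $x$ \emph{fresh} if $x$ has not changed since it was made. Fresh observations form a prefix of every pile and layer. Let $n_x$ be the number of retained fresh observations of $x$, and put $u(x):=1/(n_x+1)$. Each pile of $x$ receives at least $\lfloor n_x/4\rfloor$ of them, and each pile-2 layer at least $\lfloor n_x/(8\tau)\rfloor$.

\begin{lemma}\textbf{(Few pairs lack fresh data)}\label{lem:count}
It is likely that $[u]_m\le9L^2\phi_m$ for all $m$, and that $\Gamma^2\beta\lesssim L^{3/2}\Gamma^{3/2}\omega(h+1)$.
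\end{lemma}
\begin{proof}
Let $N$ count the observations of a pair among $t$ given times. Except with probability $e^{-L}$,
\begin{equation}\label{eq:chernoff}
N+1\ge v(t+1)/(9L).
\end{equation}
Indeed, if $vt\ge8L$, Chernoff's inequality gives $N\ge vt/2$. Otherwise the right side is at most one.

The fresh times of $x$ number $j_xH+h$ for some $0\le j_x\le k_B$. For each $j<k_B$, at most $q$ pairs have $j_x=j$. Since $jH+h+1\ge(j+1)(h+1)$, \eqref{eq:chernoff} gives
\[
[u]_m\le\frac{9L}v\min\Big\{\frac1{h+1},\ \frac1{k_BH+h+1}+\frac qm\cdot\frac{1+\log B}{h+1}\Big\}\le9L^2\phi_m.
\]
Applied to the current deployment, \eqref{eq:chernoff} gives $n+1\ge v(h+1)/(72\tau L)$. The second claim now follows from $\beta\le\Gamma$ and $\beta\lesssim\Gamma^3\sqrt{L/(n+1)}$.
\end{proof}

From now on we condition on the sequence of sampled pairs and assume the conclusions of Lemma~\ref{lem:count}. Then $\beta$ and all pile sizes are fixed, and the outcomes $(r,s')$ of different observations remain independent. For a policy $\sigma$ that may stop, let $V^\sigma$ and $Q^\sigma$ be its true value functions. They take values in $[-\Gamma,\Gamma]$.

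\begin{lemma}\textbf{(Stopping is harmless)}\label{lem:stop}
It is likely that $\|V_0-V^*\|_\infty\le\beta$ and that the policy $\sigma$ drawn by Algorithm~\ref{alg} satisfies $V^{\textsc{Clean}(\sigma)}\ge V^\sigma$.
\end{lemma}
\begin{proof}
If $\beta=\Gamma$, then $V_0=0$ and stopping has a negative payoff, so both claims hold. Suppose $\beta=8\Gamma\zeta<\Gamma$. Let $V:\mc S\to[-\Gamma,\Gamma]$ be independent of a given pile-4 layer. By Hoeffding's inequality, the layer's mean of $r+\gamma V(s')$ at $x$ is within $\zeta/\Gamma$ of $R(x)+\gamma P_xV$, except with probability $2e^{-L}$. Apply this to $V^*$ in layer~0, and to the value of the current policy in each step of \textsc{Clean}. The empirical Bellman operators are $\gamma$-contractions. It is therefore likely that $\|V_0-V^*\|_\infty\le\zeta$ and that $\|\hat Q-Q^\sigma\|_\infty\le\zeta$ in every step.

If a step turns $\sigma$ into $\sigma'$, the switching rule gives
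\[
Q^\sigma(s,\sigma'(s))\ge\max\big\{V^\sigma(s),\ \max_{a\in\mc A}Q^\sigma(s,a)-4\zeta\big\}.
\]
By policy improvement, $V^{\sigma'}(s)\ge Q^\sigma(s,\sigma'(s))$. Thus values never decrease, and
\[
\max_s(V^*-V^{\sigma'})(s)\le\gamma\max_s(V^*-V^\sigma)(s)+4\zeta.
\]
After $\tau$ steps the gap is at most $2\Gamma\eta+4\Gamma\zeta\le6\Gamma\zeta$, because $n\le H$ implies $\eta\le\zeta$. A stopping state would have gap at least $\beta-\zeta\ge7\Gamma\zeta$, so none remains.
\end{proof}

Assume from now on that $\|V_0-V^*\|_\infty\le\beta$, and fix a run $m$. Define $g(x):=R(x)+\gamma P_xV_0-V_0(s)$ and $W_i:=V^{\sigma_i}-V_0$. Stopping at $s$ pays at most $V^*(s)$, so $V^{\sigma_i}\le V^*$. Hence
\begin{equation}\label{eq:W}
-2\Gamma\le W_i\le\beta,\qquad W_i(s)=\begin{cases}-\beta&\text{if }\sigma_i(s)=\stp,\\ g(x)+\gamma P_xW_i&\text{if }x=(s,\sigma_i(s))\in\mc X.\end{cases}
\end{equation}

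\subsection{Prices and Rollouts}

Let $\mc F_i$ be generated by piles $1,2,4$ and the first $i-1$ rollouts of the run. It determines $b_i$, $W_i$ and everything computed by $\textsc{Plan}(b_i)$. Put $\lambda_i:=\E[c_i\mid\mc F_i]$ and $\bar\lambda:=\frac1m\sum_i\lambda_i$, so that $\|\bar\lambda\|_1\le\Gamma$.

\begin{lemma}\textbf{(Congestion)}\label{lem:price}
We always have $b_i\le6\Gamma$ and $\sum_ic_i(x)\le2\tau L$. If $p(\pi)\le1/m$, then for every $i$,
\begin{equation}\label{eq:pay}
\Gamma\ip{d^\pi}{b_i}\le\Gamma\eta+\frac1m\sum_{j=1}^m\ip{c_j}{b_j}.
\end{equation}
Moreover, it is likely that $\bar\lambda(x)\le6\tau L/m$ for all $x$.
\end{lemma}
\begin{proof}
If $b_i(x)\ge3\Gamma$, the bracket in \eqref{eq:plan} is at most $-2\Gamma+\beta\le-\beta$, so $\sigma_i$ does not use $x$. A price at most doubles in one round, so prices never exceed $6\Gamma$. Since $1+y\ge2^y$ on $[0,1]$, we obtain $\sum_ic_i(x)\le\tau\log_2(6\Gamma/\eta)\le2\tau L$.

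The price update gives $\sum_j\ip{c_j}{b_j}=\tau\sum_x(b_{m+1}(x)-\eta)$. Also $\ip{d^\pi}{b_i}\le\eta+\frac1m\sum_x(b_{m+1}(x)-\eta)$. As $\tau\ge\Gamma$, this proves \eqref{eq:pay}.

Finally, $e^{-y}\le1-y/2$ on $[0,1]$, so $\exp(\sum_i(\lambda_i(x)/2-c_i(x))/\tau)$ has mean at most one. Except with probability $e^{-L}$, therefore, $\sum_i\lambda_i(x)\le2\sum_ic_i(x)+2\tau L\le6\tau L$.
\end{proof}

Let $\mc U$ be the set of pairs with fewer than $2\tau L$ fresh observations in pile~3. By Lemma~\ref{lem:price}, every visit to a pair $x\notin\mc U$ consumes a fresh, unused observation, whose successor has conditional law $P(\cdot\mid x)$. We have
\begin{equation}\label{eq:U}
\mathbf1_{\mc U}\le8\tau L\,u,\qquad\text{and}\qquad\mc U=\varnothing\ \text{ if }\beta<\Gamma.
\end{equation}
For the second claim, $\beta<\Gamma$ forces $n\ge2L$, and pile~3 holds at least $n(\tau+1)$ observations from the current deployment.

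\begin{lemma}\textbf{(Telescoping along a rollout)}\label{lem:tele}
Let $D_0,\ldots,D_\tau:\mc S\to[-3\Gamma,3\Gamma]$ be $\mc F_i$-measurable and vanish wherever $\sigma_i$ stops. Let $f:\mc X\to\mathbb R$ be any function with $D_\ell(s)\le f(x)+\gamma P_xD_{\ell-1}$ for all $\ell\ge1$ and all $x=(s,\sigma_i(s))\in\mc X$. Then
\[
\rho^\top D_\tau\le\ip{\lambda_i}{f+6\Gamma\mathbf1_{\mc U}}+3\Gamma\eta.
\]
\end{lemma}
\begin{proof}
Since $\lambda_i\ge0$ is supported on the pairs used by $\sigma_i$, it suffices to treat the smallest admissible $f$ on these pairs, which is $\mc F_i$-measurable. Condition on $\mc F_i$. Let $z_t$ be the expectation of $D_{\tau-t}(s_t)$ times the indicator that the rollout continues to time $t$. Replacing $P_{x_t}$ by the actual conditional law of $s_{t+1}$ has no effect if $x_t\notin\mc U$, and costs at most $6\Gamma$ otherwise. Hence
\[
z_t\le z_{t+1}+\E\big[\mathbf1\{\text{a pair is visited at time }t\}\,(f+6\Gamma\mathbf1_{\mc U})(x_t)\big].
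\]
Sum over $t<\tau$ and use $z_\tau\le3\Gamma\gamma^\tau$.
\end{proof}

\subsection{Estimation Errors under Adaptive Prices}

Let $e_0:=|\hat g-g|$. Let $e_1(x)$ be the largest value of $|\hat P_x^\ell f-P_xf|$ over all uses of \eqref{eq:Phat} in the run, and put $e:=e_0+e_1$. The prices depend on pile~2, so $e_1$ may be large at individual pairs. It is small on average over any $m$ pairs, because $m$ short rollouts determine all the prices.

\begin{lemma}\textbf{(Errors)}\label{lem:err}
It is likely that
\[
e_0(x)\lesssim\sqrt{L\,(1+\gamma^2\Var_x(V_0))\,u(x)}+\Gamma Lu(x)\quad\text{for all }x,
\]
and that $[e_1]_m\lesssim\beta\Gamma L^3\sqrt{\phi_m}$ in every run with $\phi_m\le1$.
\end{lemma}
\begin{proof}
We use Theorems~4 and~10 of~\cite{mp}. For $j\ge2$ i.i.d.\ variables in $[0,\Gamma]$ with mean $\mu$ and standard deviation $\varsigma$, they give, except with probability $O(e^{-L})$,
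\[
|\bar y_j-\mu|\le\sqrt{2S_j^2L/j}+\frac{7\Gamma L}{3(j-1)},\qquad S_j\le\varsigma+\Gamma\sqrt{2L/(j-1)}.
\]
Pile~1 is independent of $V_0$. Apply these bounds to $V_0(s')$, and Hoeffding's inequality to the rewards, on all its fresh prefixes. Lemma~\ref{lem:est} with $\alpha=0$ gives the first claim if the pile has at least two fresh observations. Otherwise $e_0(x)\le\Gamma\lesssim\Gamma u(x)$.

A \emph{transcript} is a list of $m$ sequences of at most $\tau$ pairs each. There are at most $(d+1)^{m\tau}\le e^{m\tau L}$ transcripts. Fix one, let it define $b_1,\ldots,b_m$ through the price update, and run \textsc{Plan} on these prices. Define
\[
Z_{x,\ell}:=\max j\,(\bar f_j-P_xf)^2/\beta^2.
\]
The maximum is over the $m$ functions $f$ passed to layer $\ell$ and over the fresh prefixes of that layer at $x$, with $\bar f_j$ the mean of $f(s')$ on the prefix of length $j$. An empty maximum is zero.

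For a fixed transcript, these functions depend only on piles~1 and~4 and on the layers before $\ell$. Given those data, the variables $Z_{x,\ell}$ are independent across $x$. Each is a maximum of at most $T$ terms, and by Hoeffding's inequality each term exceeds $z$ with probability at most $2e^{-z/2}$. Hence the conditional mean of $e^{Z_{x,\ell}/4}$ is at most $3T\le e^L$. Take distinct pairs $x_1,\ldots,x_m$ and any layers $\ell_1,\ldots,\ell_m$. Conditioning layer by layer and applying Markov's inequality gives
\[
\mathbb P\Big(\sum_{t=1}^mZ_{x_t,\ell_t}\ge16m\tau L\Big)\le e^{mL-4m\tau L}.
\]
There are at most $(2d\tau)^m\le e^{mL}$ such choices. Take a union bound over them and over all transcripts. With probability at least $1-e^{-L}$, the realized transcript satisfies $[Z]_m\le16\tau L$, where $Z(x):=\max_\ell Z_{x,\ell}$.

On a fresh prefix,
\[
|\bar f_j-P_xf|\le\beta\sqrt{Z(x)/j}\le\beta\theta Z(x)+\beta/(\theta j).
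\]
Lemma~\ref{lem:est} with $\alpha=\beta\theta Z(x)$ therefore yields
\[
e_1(x)\le\beta\theta Z(x)+32\beta\tau u(x)/\theta.
\]
This also covers a layer with no fresh observation, where the error is at most $2\beta$ and $8\tau u(x)\ge1$. Now apply $[\,\cdot\,]_m$, and use $\theta=\sqrt{\phi_m}$ and Lemma~\ref{lem:count}.
\end{proof}

Let $\mc G$ be the intersection of the likely events in Lemmas~\ref{lem:count}, \ref{lem:stop}, \ref{lem:price} and~\ref{lem:err}.

\begin{lemma}\textbf{(Weighted errors)}\label{lem:weighted}
For a large enough absolute constant $C_0$, the following holds on $\mc G$. Suppose $\Gamma\phi_m\le1$, and let $\lambda$ be either $\bar\lambda$ or $\Gamma d^\pi$ with $p(\pi)\le1/m$. Then
\[
\ip\lambda{e+6\Gamma\mathbf1_{\mc U}}+3\Gamma\eta\le E_m/2.
\]
\end{lemma}
\begin{proof}
In both cases $\lambda/(6\tau L)$ has total mass at most one and entries at most $1/m$. Thus $\ip\lambda f\le6\tau L[f]_m$ for $f\ge0$. Lemmas~\ref{lem:count} and~\ref{lem:err} and \eqref{eq:U} give
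\[
\ip\lambda u\lesssim\Gamma L^4\phi_m,\qquad\ip\lambda{e_1}\lesssim\Gamma^2\beta L^5\sqrt{\phi_m},\qquad\Gamma\ip\lambda{\mathbf1_{\mc U}}\lesssim\Gamma^2\beta L^6\phi_m.
\]
The last bound uses that $\beta=\Gamma$ whenever $\mc U\ne\varnothing$.

For any stationary $\pi'$, the flow equation gives $\sum_xd^{\pi'}(x)(f(s)-\gamma P_xf)=(1-\gamma)\rho^\top f$. Use it with $f=(V^*)^2$ and then with $f=V^*$. Since $V^*(s)\ge\gamma P_xV^*\ge0$,
\begin{align*}
\sum_xd^{\pi'}(x)\gamma^2\Var_x(V^*)&\le\sum_xd^{\pi'}(x)\big(V^*(s)^2-(\gamma P_xV^*)^2\big)\\
&\le2\Gamma\sum_xd^{\pi'}(x)\big(V^*(s)-\gamma P_xV^*\big)\le2\Gamma.
\end{align*}
Suppose $\beta<\Gamma$. Then rollouts follow the true kernel, so $\lambda_i\le\Gamma d^{\pi'}$ for any $\pi'$ that agrees with $\sigma_i$ where $\sigma_i$ does not stop. Also $\Var_x(V_0)\le2\Var_x(V^*)+2\beta^2$. Hence
\[
\sum_x\lambda(x)\big(1+\gamma^2\Var_x(V_0)\big)\lesssim\Gamma(\Gamma+\beta^2).
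\]
This also holds if $\beta=\Gamma$, as then $V_0=0$. By Cauchy--Schwarz and $\Gamma\phi_m\le1$,
\[
\ip\lambda{e_0}\lesssim\sqrt{\Gamma^2(\Gamma+\beta^2)L^5\phi_m}+\Gamma^2L^5\phi_m\lesssim L^5(\Gamma^{3/2}+\Gamma\beta)\sqrt{\phi_m}.
\]
Add these bounds and use $\eta\le\phi_m\le\sqrt{\phi_m}$.
\end{proof}

\subsection{From Estimation Error to Policy Loss}

Define $\bar W_m:=\frac1m\sum_i\rho^\top W_i$ and $M_m:=\frac1m\sum_i\ip{\lambda_i-c_i}{b_i}$. Then $\E M_m=0$, and $|M_m|\le6\Gamma\tau$ always.

\begin{lemma}\textbf{(Value of one run)}\label{lem:run}
On $\mc G$, we have $|\hat J_m-\bar W_m|\le E_m$ for every $m$. If $\Gamma\phi_m\le1$ and $p(\pi)\le1/m$, then also
\begin{equation}\label{eq:run}
\bar W_m\ge J(\pi)-\rho^\top V_0-E_m+M_m.
\end{equation}
\end{lemma}
\begin{proof}
If $\Gamma\phi_m>1$, then $E_m\ge3\Gamma$ and the first claim is trivial. Assume $\Gamma\phi_m\le1$.

\emph{The learner's policies.} Where $\sigma_i$ stops, $Y_i=-\beta$. At any other state, consider the last step of \eqref{eq:plan} that reset $\sigma_i(s)$. Since the iterates increase to $Y_i$,
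\begin{equation}\label{eq:sub}
-\beta\le Y_i(s)\le g(x)-b_i(x)+e(x)+\gamma P_xY_i,\qquad x=(s,\sigma_i(s)).
\end{equation}
By \eqref{eq:W}, Lemma~\ref{lem:tele} applies with $D_\ell=Y_i-W_i$ and $f=e-b_i$. Average over $i$ and use Lemma~\ref{lem:weighted} to get
\begin{equation}\label{eq:learner}
\bar W_m\ge\frac1m\sum_i\big(\rho^\top Y_i+\ip{\lambda_i}{b_i}\big)-E_m/2.
\end{equation}

\emph{The comparator.} Let $G$ be the value function of $\pi$ for the reward $g-b_i-e$ and the true kernel. For the reward $g$ this value would be $V^\pi-V_0$, so $G\le\beta$. Induction on \eqref{eq:plan}, bounding the maximum over actions from below by the average under $\pi$, gives $Y^\ell\ge G-2\beta\gamma^\ell$. By \eqref{eq:pay} and Lemma~\ref{lem:weighted},
\begin{align*}
\rho^\top Y_i&\ge J(\pi)-\rho^\top V_0-\Gamma\ip{d^\pi}{b_i+e}-2\Gamma\eta\\
&\ge J(\pi)-\rho^\top V_0-\frac1m\sum_j\ip{c_j}{b_j}-E_m/2.
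\end{align*}
Substituting this into \eqref{eq:learner} proves \eqref{eq:run}.

\emph{The score.} Let $F^\ell$ be the iterates \eqref{eq:eval} in round $i$. For $x=(s,\sigma_i(s))\in\mc X$,
\[
\min\{\beta,\ g(x)-e(x)+\gamma P_xF^{\ell-1}\}\le F^\ell(s)\le\max\{-\beta,\ g(x)+e(x)+\gamma P_xF^{\ell-1}\}.
\]
By the upper bound and \eqref{eq:sub}, the functions $D_\ell=\max\{F^\ell,Y_i\}-W_i$ satisfy the hypothesis of Lemma~\ref{lem:tele} with $f=e$. By the lower bound and $W_i\le\beta$, so do the functions $D_\ell=\max\{W_i-F^\ell,0\}$. Hence $|\rho^\top(F_i-W_i)|\le\ip{\lambda_i}{e+6\Gamma\mathbf1_{\mc U}}+3\Gamma\eta$. Average over $i$ and apply Lemma~\ref{lem:weighted}.
\end{proof}

\begin{proof}[$\bullet$~\textbf{Proof of Theorem~\ref{thm:main}}]
Let $m$ be the largest power of two with $m\le1/p(\pi)$. Then $\phi_m\le2\phi_{k,h}(p(\pi))$. If $\Gamma\phi_m>1$, the claim follows from $J(\pi)\le\Gamma$. Otherwise, on $\mc G$, Lemma~\ref{lem:run} and the choice of $\hat m$ give
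\[
\bar W_{\hat m}\ge\hat J_{\hat m}-E_{\hat m}\ge\hat J_m-E_m\ge\bar W_m-2E_m\ge J(\pi)-\rho^\top V_0-3E_m+M_m.
\]
The policy $\sigma$ is drawn uniformly from run $\hat m$, so $\E[\rho^\top V^\sigma]=\E[\rho^\top V_0+\bar W_{\hat m}]$. On $\mc G$, Lemma~\ref{lem:stop} gives $J(\pi_{k,h})\ge\rho^\top V^\sigma$. All values are $O(\Gamma)$, $|M_m|\le6\Gamma\tau$ and $\E M_m=0$. Therefore
\[
J(\pi)-\E J(\pi_{k,h})\le3\,\E[E_m\mathbf1_{\mc G}]+O(\Gamma\tau)\,\mathbb P(\mc G^c).
\]
The last term is $O(T^{-1})\lesssim\sqrt{\phi_m}$. By Lemma~\ref{lem:count}, $E_m\lesssim L^8\Gamma^{3/2}\omega(h+1)\sqrt{\phi_m}$ on $\mc G$.
\end{proof}

\begin{proof}[$\bullet$~\textbf{Proof of Corollary~\ref{cor:avg}}]
The average of $1/(h+1)$ over $h<H$ is at most $L/H$, so the average of $\omega(h+1)^2$ is $O(L\omega(H)^2)$. Separating $k<B$ from $k\ge B$ shows that the average of $1/(k_BH+h+1)$ over $(k,h)$ is at most $L/(KH)+1/(BH)$. Apply Theorem~\ref{thm:main} to each $\pi_k^*$, and use Cauchy--Schwarz over $(k,h)$.
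\end{proof}

\subsection{Lower Bounds}

Each construction draws a sequence of MDPs at random, before any data. A bound on the expected loss then holds for some fixed sequence. We use two standard facts. First, $\mathrm{KL}(\mathrm{Ber}(a)\|\mathrm{Ber}(b))\le(a-b)^2/(b(1-b))$. Second, by Pinsker's inequality, the two error probabilities of any test between laws at divergence at most $1/4$ sum to at least $1/2$.

\begin{proof}[$\bullet$~\textbf{Proof of Theorem~\ref{thm:lower}}]
Put $N:=vH\min\{K,\lceil m/q\rceil\}$ and $\Delta:=1/(8\sqrt{\Gamma N})\le(1-\gamma)/8$. Let $\rho$ be uniform on states $s_1,\ldots,s_m$, which have reward one. All other states are absorbing with reward zero. At $s_i$, action~1 stays with probability $\gamma+\xi_i\Delta$, and every other action stays with probability $\gamma$. Otherwise the process moves to an absorbing state private to $i$. Every policy then has peak occupancy at most $1/m$. The signs $\xi_i\in\{\pm1\}$ are independent and uniform. At each boundary, the next $q$ signs in cyclic order are redrawn.

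Fix $(k,h)$ and $i$, and condition on all sign draws except the current $\xi_i$. That sign affects at most $N$ observations in expectation, so the divergence between its two values is at most $16\Gamma\Delta^2N=1/4$. The expected probability that $\pi_{k,h}$ puts on suboptimal actions at $s_i$ is thus at least $1/4$. A staying probability $y$ gives value $1/(1-\gamma y)$, whose derivative is at least $\Gamma^2/13$ for $y\ge\gamma-\Delta$. The expected loss from $s_i$ is therefore at least $\Gamma^2\Delta/52\gtrsim\Gamma^{3/2}/\sqrt N$. Average over $i$, $k$ and $h$.
\end{proof}

\begin{proof}[$\bullet$~\textbf{Proof of Theorem~\ref{thm:index}}]
Let $D:=d/10$ and $\Delta:=1/(16\sqrt{vH})$. The states are $s_i,t_i,w_i,y_i,z_i$ for $i\le D$, and $\rho$ is uniform on the $s_i$. There are two actions, which differ only at the $s_i$. The states $w_i$ and $z_i$ are absorbing. Draw $j_0,j_1,\ldots$ independently and uniformly from $\{1,\ldots,D\}$. Rewards are Bernoulli. In deployment $k$ their mean is $1/2-\Delta$ at $z_{j_k}$, $1/2+\Delta$ at the other $z_j$, and $1/2$ elsewhere. Action~0 leads along $s_i\to t_i\to w_i$. We consider two environments.
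\begin{itemize}
\item In environment I, action~1 leads along $s_i\to y_i\to z_i$. It is optimal at $s_i$ unless $i=j_k$.
\item In environment II, action~1 leads along $s_i\to y_1\to z_{j_k}$, and the remaining rows are as in I. Action~0 is optimal at every $s_i$.
\end{itemize}
In both, at most six pairs change per boundary, and an optimal policy has peak occupancy at most $1/D$.

Fix $(k,h)$ and $i$. The decision of an index rule at $s_i$ is a function of the histories of the ten pairs on the two routes from $s_i$. It is the same function in both environments. Compare the law of these histories in I, given $j_k\ne i$, with their law in II, given any value of $j_k$. Before deployment $k$ the laws agree: in both cases, the reward at the end of the second route was lowered independently with probability $1/D$ in each deployment. In deployment $k$, its mean is $1/2+\Delta$ in I and $1/2-\Delta$ in II. The divergence is at most $2vH\cdot22\Delta^2\le1/4$.

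The probabilities of a wrong action in the two cases therefore sum to at least $1/2$. A wrong action costs $\gamma^2\Gamma\Delta$, and $\mathbb P(j_k\ne i)\ge1/2$. Averaging over $i$, $k$ and $h$, the expected losses in I and II sum to at least $\Gamma\Delta/16$.
\end{proof}

\begin{proof}[$\bullet$~\textbf{Proof of Theorem~\ref{thm:conc}}]
Let $N:=8H^2$ and $D:=8N^2H$. There are two actions, a start state $s_0$ with reward zero, and $D$ absorbing leaves. Let $\nu$ give mass $1/4$ to each pair at $s_0$ and $1/(4D)$ to each pair at a leaf. In the null environment, every leaf has reward one, both actions at $s_0$ lead to a uniform leaf, and nothing changes. Let $a$ be an action to which the learner gives average probability at least $1/2$ at $s_0$ during deployment $k$ of the null environment.

Draw leaves $z_1,\ldots,z_N$ independently and uniformly. At each of the last $N$ boundaries before deployment $k$, set the reward of the next $z_j$ to zero. At the last of them, also redirect $(s_0,a)$ to $z_I$, where $I$ is uniform on $\{1,\ldots,N\}$ and is drawn anew for each transition. Make no other changes. Then $q=3$. The other action at $s_0$ is always optimal, and its occupancy is at most $4\nu$.

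With probability at least $1-H^2/N=7/8$, the indices $I$ behind the observations of $(s_0,a)$ in deployment $k$ are distinct. Given this event, all sampled pairs and successors up to the end of deployment $k$ have exactly their null law. An observed reward differs from its null value only if one of the last $NH$ sampled pairs lies at some $z_j$. This has probability at most $N^2H/D=1/8$. The data are thus within total variation $1/4$ of the null data, and the learner gives $a$ average probability at least $1/4$. Choosing $a$ costs at least $\gamma\Gamma(1-N/D)\ge\gamma\Gamma/2$.
\end{proof}

\section{Conclusion}

Sparse changes can be tracked without any assumption on occupancies. A learner that limits its own congestion competes with each policy at a rate determined by that policy's peak occupancy, and this rate is minimax optimal up to logarithms once $vH\ge\Gamma^8$. We have not optimized this threshold, and the exact horizon dependence for shorter deployments remains open. Theorem~\ref{thm:conc} concerns individual deployments, so it also leaves open whether single-policy concentrability controls the long-run average loss.

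\begin{thebibliography}{99}
\small
\bibitem{mmt} S.~Maity, S.~Modak, and L.~F. Toso. Adaptive memory for online reinforcement learning under sparse model changes. arXiv:2611.21879, 2026.
\bibitem{jin} Y.~Jin, Z.~Yang, and Z.~Wang. Is pessimism provably efficient for offline RL? \emph{ICML}, 2021.
\bibitem{rashid} P.~Rashidinejad, B.~Zhu, C.~Ma, J.~Jiao, and S.~Russell. Bridging offline reinforcement learning and imitation learning: A tale of pessimism. \emph{NeurIPS}, 2021.
\bibitem{li} G.~Li, L.~Shi, Y.~Chen, Y.~Chi, and Y.~Wei. Settling the sample complexity of model-based offline reinforcement learning. \emph{Annals of Statistics}, 2024.
\bibitem{xie} T.~Xie, C.-A. Cheng, N.~Jiang, P.~Mineiro, and A.~Agarwal. Bellman-consistent pessimism for offline reinforcement learning. \emph{NeurIPS}, 2021.
\bibitem{uehara} M.~Uehara and W.~Sun. Pessimistic model-based offline reinforcement learning under partial coverage. \emph{ICLR}, 2022.
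\bibitem{zhan} W.~Zhan, B.~Huang, A.~Huang, N.~Jiang, and J.~D. Lee. Offline reinforcement learning with realizability and single-policy concentrability. \emph{COLT}, 2022.
\bibitem{ozdaglar} A.~Ozdaglar, S.~Pattathil, J.~Zhang, and K.~Zhang. Offline reinforcement learning via linear-programming with error-bound induced constraints. arXiv:2212.13861.
\bibitem{zhang} X.~Zhang, Y.~Chen, J.~Zhu, and W.~Sun. Corruption-robust offline reinforcement learning. arXiv:2106.06630.
\bibitem{tran} N.~P. Tran, A.~Nika, G.~Radanovic, L.~Tran-Thanh, and D.~Mandal. Sparse offline reinforcement learning with corruption robustness. arXiv:2512.24768.
\bibitem{fryz} M.~Li, C.~Shi, Z.~Wu, and P.~Fryzlewicz. Testing stationarity and change point detection in reinforcement learning. arXiv:2203.01707.
\bibitem{mannor} S.~Mannor, O.~Mebel, and H.~Xu. Lightning does not strike twice: Robust MDPs with coupled uncertainty. \emph{ICML}, 2012.
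\bibitem{wu} F.~Wu, E.~Demeulemeester, and J.~Matuschke. Robust deterministic policies for Markov decision processes under budgeted uncertainty. arXiv:2412.12879.
\bibitem{lepski} O.~V. Lepski. On a problem of adaptive estimation in Gaussian white noise. \emph{Theory of Probability and Its Applications}, 35, 1990.
\bibitem{gn} A.~Goldenshluger and A.~Nemirovski. On spatially adaptive estimation of nonparametric regression. \emph{Mathematical Methods of Statistics}, 6, 1997.
\bibitem{aap} B.~Awerbuch, Y.~Azar, and S.~Plotkin. Throughput-competitive on-line routing. \emph{FOCS}, 1993.
\bibitem{gk} N.~Garg and J.~K\"onemann. Faster and simpler algorithms for multicommodity flow and other fractional packing problems. \emph{SIAM Journal on Computing}, 37, 2007.
\bibitem{sidford} A.~Sidford, M.~Wang, X.~Wu, L.~F. Yang, and Y.~Ye. Near-optimal time and sample complexities for solving Markov decision processes with a generative model. \emph{NeurIPS}, 2018.
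\bibitem{azar} M.~G. Azar, R.~Munos, and H.~J. Kappen. Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. \emph{Machine Learning}, 91, 2013.
\bibitem{dwork} C.~Dwork, V.~Feldman, M.~Hardt, T.~Pitassi, O.~Reingold, and A.~Roth. Generalization in adaptive data analysis and holdout reuse. \emph{NeurIPS}, 2015.
\bibitem{mp} A.~Maurer and M.~Pontil. Empirical Bernstein bounds and sample variance penalization. \emph{COLT}, 2009.
\end{thebibliography}
\end{document}
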